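# What Decodable Information Implies about Representational Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered kernel alignment (CKA) and the Procrustes shape distance compare the geometry of two neural representations, usually as a proxy for what the representations can be used for. Existing quantitative links between geometry and decoding mostly concern linear readouts. Here we treat arbitrary tasks and optimal nonlinear decoders, for responses with Gaussian noise and signal-to-noise ratio at most $B$. We show that the Procrustes distance is equivalent to the largest performance gap over all tasks, which is a Le Cam distance. A gap of $\varepsilon$ forces a Procrustes distance of at most $\varepsilon\exp\big((B+o(1))\sqrt{2\log(1/\varepsilon)}\big)$. This rate is sharp, including the constant in the exponent. We also show that the largest gap over tasks with $n$-bit answers is polynomially equivalent to the sum of the $n$ largest singular values of the difference between the kernel matrices. No constant depends on $n$ or on the numbers of neurons and stimuli. Thus the distance underlying CKA measures agreement on binary decisions, while the Procrustes distance measures agreement on all decisions.

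## 1 Introduction

Neural representations are commonly compared through their geometry. CKA [1] compares kernel matrices, while shape metrics [2] rotate one point cloud onto another and measure the residual. The two approaches can disagree in practice [3], and their invariances do not explain what such a disagreement means for function.

Harvey, Lipshutz and Williams [4] approached this problem through linear decoding. They showed that CKA and several related measures describe the average agreement of regularized linear readouts over random targets. For the Procrustes distance they obtained inequalities involving the participation ratio of the difference between the kernel matrices. When this ratio is large, two representations can have very different shapes while their linear readouts nearly agree.

This leaves a basic question. When two shapes differ, must there be a task on which the two systems perform differently? If so, how complicated must it be? There is reason for doubt. A nonlinear decoder can undo many deformations, and a difference in shape may be spread over many directions, each far below the noise level.

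Related work has compared representations through worst-case ridge regression [5], Bayesian linear readouts [6], and the information usable by a restricted family of predictors [7]. For unrestricted decoders, the natural language is the comparison of experiments due to Blackwell and Le Cam [8–10], which has been applied to learned features in [11]. It is classical that two Gaussian shift experiments are exactly equivalent if and only if their means are congruent. Deficiencies have also been computed when the means range over a linear space [10, 12]. We know of no earlier stability theorem for arbitrary point clouds that is uniform in their size and dimension.

We prove such a theorem and determine its sharp rate. We then identify, for every $n$, the part of the geometry that is visible to tasks with $n$-bit answers. The resulting scale runs from CKA at one bit to the Procrustes distance at unlimited bits, and it gives the participation ratio in [4] an operational meaning.

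## 2 Theoretical Framework for Optimal Decoding

Let $X\in\mathbb R^{M\times N_X}$ and $Y\in\mathbb R^{M\times N_Y}$ contain mean responses to $M$ stimuli, with centered columns and rows $x_i,y_i$. Except in Proposition 2, we assume
$$|x_i|\le B,\qquad |y_i|\le B\qquad\text{for all } i.$$
Put $K_X=XX^\top/M$ and $K_Y=YY^\top/M$.

For vectors indexed by stimuli, $\bar v$ is the average, $\langle u,v\rangle=M^{-1}\sum_iu_iv_i$, and $\|v\|_p$ is the $L^p$ norm under the uniform distribution. We abbreviate $\|v\|_2$ to $\|v\|$. The standard Gaussian measure in any dimension is $\gamma$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 2.1 Decoding from noisy population responses

On a trial with stimulus $i$, the two systems produce responses with laws $P_i=\mathcal N(x_i,I)$ and $Q_i=\mathcal N(y_i,I)$. Any nonsingular noise covariance that does not depend on the stimulus reduces to this case by whitening. If that covariance is the regularization matrix $G(X)$ of [4], whitening gives exactly their normalized kernel matrix.

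A *task* is a finite family of payoff vectors $u_a\in\mathbb R^M$. The stimulus is drawn uniformly, a decoder sees the response and gives an answer $a$, and it earns $u_a(i)$. The decoder may be any function. The best expected payoff is
$$V_X(u)=\mathbb E\max_a\langle u_a,L^X\rangle,\qquad L^X_i=\exp\big(x_i\cdot g-|x_i|^2/2\big),\quad g\sim\gamma, \tag{1}$$
because $L_i^X=dP_i/d\gamma$. This value is unchanged by rotating, translating or zero-padding the representation.

### 2.2 Comparing networks by their performance gap

We use two families of tasks.

**Family 1: short answers.** For an integer $n\ge1$, let $\Delta_n$ be the supremum of $|V_X(u)-V_Y(u)|$ over tasks with at most $2^n$ answers and payoffs in $[0,1]$.

**Family 2: unrestricted answers.** Let $1\le p\le\infty$ and $1/p+1/q=1$. Let $\Gamma_p$ be the supremum of $|V_X(u)-V_Y(u)|$ over all tasks with nonnegative payoffs and $\|\max_au_a\|_q\le1$.

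Thus $\Gamma_1=\sup_n\Delta_n$, and $\Gamma_2$ allows stakes that vary across stimuli with mean square at most one. The distance $\Gamma_\infty$ amounts to allowing every prior on the stimuli, and is the classical Le Cam distance.

A small gap means that each system can simulate the other. The following is a version of Le Cam's randomization criterion [9].

**Lemma 1.** *If $\varepsilon>\Gamma_p$, there are Markov kernels $T,S$ such that the vectors $(\mathrm{TV}(TP_i,Q_i))_i$ and $(\mathrm{TV}(SQ_i,P_i))_i$ both have $\|\cdot\|_p$ norm at most $\varepsilon$.*

*Proof.* Choose finite partitions of the two response spaces so that averaging each likelihood ratio over cells changes it by at most $\eta$ in $L^1(\gamma)$. Let $P'_i,Q'_i$ be the laws of the cell indices. For a stochastic matrix $T$ and a task in Family 2 whose answers are the cells for $Y$, consider
$$M^{-1}\sum_{i,a}u_a(i)\,\big(Q'_i(a)-TP'_i(a)\big).$$
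Its maximum over $u$ is $\|(\mathrm{TV}(TP_i',Q_i'))_i\|_p$. Its minimum over $T$ is at most $V_Y(u)-V_X(u)+\eta$. By the minimax theorem, some $T$ has error at most $\Gamma_p+\eta$. Sampling from $\gamma$ conditioned on the output cell adds at most $\eta$. The construction of $S$ is symmetric. ∎

## 3 Interpretations of CKA and the participation ratio

Order the eigenvalues of $K_Y-K_X$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with $\lambda_k=0$ for $k>M$. Define the Ky Fan norm
$$s_n=|\lambda_1|+\dots+|\lambda_n|.$$
The following result is proved in Appendix A.1.

**Theorem 1.** *There is $c(B)>0$, depending only on $B$, such that for every $n\ge1$,*
$$c(B)\,s_n^5\ \le\ \Delta_n\ \le\ \sqrt{6e^{B^2}s_n}. \tag{2}$$
*Moreover,*
$$\|K_X-K_Y\|_F^2\le64B^2e^{2B^2}\Delta_1. \tag{3}$$

Along any sequence of pairs with bounded $B$, we therefore have $\Delta_n\to0$ if and only if $s_n\to0$. The number of bits may vary arbitrarily along the sequence.

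**Linear CKA.** The distance $\|K_X-K_Y\|_F$ is the average decoding distance of [4], whose estimation is studied in [13]. It satisfies
$$\|K_X-K_Y\|_F^2=(\|K_X\|_F-\|K_Y\|_F)^2+2\|K_X\|_F\|K_Y\|_F(1-\mathrm{CKA}).$$
Since $s_1\le\|K_X-K_Y\|_F$, this distance is small exactly when optimal decoders perform nearly equally on every binary task.

**Participation ratio.** Let $\mathcal R_\Delta=(\sum_k|\lambda_k|)^2/\sum_k\lambda_k^2$, as in [4]. By Cauchy–Schwarz, $s_n\le2B^2\sqrt{n/\mathcal R_\Delta}$. Hence
$$\Delta_n\le\sqrt{12}\,Be^{B^2/2}(n/\mathcal R_\Delta)^{1/4}.$$
A task that separates the systems by a fixed amount therefore needs on the order of $\mathcal R_\Delta$ bits. If the nonzero $|\lambda_k|$ are equal, then $s_n$ reaches its maximum at $n=\mathcal R_\Delta$, so this many bits also suffice.

**An example.** Let the stimuli be $\sigma\in\{\pm1\}^{d+1}$ with $d$ odd, and put
$$x_\sigma=\sigma_0,\qquad y_\sigma=(\sigma_0,\sigma_1/\sqrt d,\dots,\sigma_d/\sqrt d).$$
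Then $\mathrm{CKA}=(1+1/d)^{-1/2}$ and $s_n=\min(1,n/d)$. No task with $o(d)$ bits separates the systems.

Now ask the decoder to guess all of $\sigma_1,\dots,\sigma_d$, and pay it when most of the guesses are right. It succeeds with probability $1/2$ from $X$, and with probability tending to $\Phi(\sqrt{2/\pi})\approx0.79$ from $Y$. Here $\Phi$ is the standard normal distribution function.

## 4 Recovering the Shape of Neural Representations from Decoding

Pad both representations with zeros to $N=N_X+N_Y$ columns, and define
$$\mathcal P_p=\min_{R\in O(N)}\big\|(|x_i-Ry_i|)_i\big\|_p.$$
The usual Procrustes distance, normalized as in [4], is $\mathcal P_2$. Our main result is proved in Appendix A.2.

**Theorem 2.** *For every $p\in[1,\infty]$, we have $\sqrt{2\pi}\,\Gamma_p\le\mathcal P_p$. Conversely, if $0<\varepsilon\le1/e$ and $\Gamma_p\le\varepsilon$, then*
$$\mathcal P_p\le C\,\varepsilon\,\log^{5/2}(1/\varepsilon)\,\exp\Big(B\sqrt{2\log(1/\varepsilon)}\Big), \tag{4}$$
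*where $C$ is a universal constant.*

The first inequality is elementary. The converse says that two systems that can simulate each other by arbitrary randomized procedures can do so almost as accurately by a single rotation. In particular, every shape difference of size $\eta$ produces a performance gap of size $\eta^{1+o(1)}$, however many dimensions it occupies.

One might expect a linear bound in (4). It is false, and the exponential factor is the correct loss (Appendix A.3).

**Proposition 1.** *Fix $B>0$ and $p\in[1,\infty]$. As $\eta\to0$,*
$$\inf\{\Gamma_p:\ \mathcal P_p\ge\eta\}=\eta\,\exp\Big(-(B+o(1))\sqrt{2\log(1/\eta)}\Big),$$
*where the infimum is over centered pairs of all sizes with row norms at most $B$.*

Without a bound on $B$, nearly equal performance cannot determine global shape, since stimuli that are already easy to distinguish can be moved farther apart with little effect. It still determines local shape.

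Call $\{i:|x_i-x_c|\le\rho\}$ and $\{i:|y_i-y_c|\le\rho\}$ the *patches* of radius $\rho$ at stimulus $c$. Let $\mathcal P^{\rm loc}_\rho$ be the largest value of $\mathcal P_\infty$ between the recentered restrictions of $X$ and $Y$ to such a patch. The next result is proved in Appendix A.4.

**Proposition 2.** *For any sequence of pairs, with no bound on the row norms, $\Gamma_\infty\to0$ implies $\mathcal P^{\rm loc}_\rho\to0$ for every $\rho$. The converse holds if, for fixed $C_0$ and $d$, every ball of radius $\rho\ge1$ contains at most $C_0\rho^d$ mutually $1$-separated rows of $X$, and likewise of $Y$.*

## 5 Discussion

At bounded signal-to-noise ratio, choosing a similarity measure amounts to choosing a family of tasks.

| Tasks on which performance must agree | Equivalent geometric quantity |
|---|---|
| Two answers | Kernel distance underlying CKA |
| $2^n$ answers | Ky Fan norm $s_n$ |
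| All tasks with payoffs in $[0,1]$ | Mean Procrustes residual $\mathcal P_1$ |
| All tasks with unit mean square stakes | Usual Procrustes distance $\mathcal P_2$ |
| All tasks with payoffs in $[0,1]$, under all priors | Largest Procrustes residual $\mathcal P_\infty$ |

High CKA together with a large Procrustes distance therefore has a definite meaning for representations of equal scale. The systems perform alike on every single yes-or-no question, but differently on some task that scores many answers jointly.

The exponents in (2) do not match, and our constant $c(B)$ decays very quickly with $B$. The results also assume Gaussian noise whose covariance does not depend on the stimulus. Poisson noise is not invariant under rotations, and identifying the corresponding geometry is a natural next problem.

## A Appendix

### A.1 Bounds on the $n$-bit gap in terms of the kernel matrices

In this subsection, $\lesssim$ hides constants that depend only on $B$. Put $D=YY^\top-XX^\top$.

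For $t\in[0,1]$, let $L=L(t)$ be the likelihood vector (1) of the representation with rows $(\sqrt{1-t}\,x_i,\sqrt t\,y_i)$. These rows are centered and have norm at most $B$. Hence $\mathbb EL_i=1$, $\mathbb EL_i^2\le e^{B^2}$, and each fixed moment of $L_i$ is $\lesssim1$. Centering and the arithmetic–geometric mean inequality give $\bar L\ge e^{-B^2/2}$.

Gaussian integration by parts gives Kahane's interpolation formula [14]:
$$\frac d{dt}\mathbb EF(L)=\frac12\sum_{i,j}D_{ij}\,\mathbb E\big[L_iL_j\,\partial_{ij}F(L)\big]. \tag{5}$$
It holds for $C^2$ functions on $(0,\infty)^M$ whose derivatives up to order two grow at most polynomially in the coordinates and their reciprocals.

#### A.1.1 Upper bound

We combine Chatterjee's soft maximum argument [15] with a second smoothing. Fix a task in Family 1 and $\beta>0$. Set
$$\Psi(v)=\frac1{\beta n}\log\sum_ae^{\beta n\langle u_a,v\rangle},\qquad F(v)=\min_w\Big\{\Psi(w)+\frac\beta2\|v-w\|^2\Big\}.$$
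Since $\Psi$ is $1$-Lipschitz and there are at most $2^n$ answers,
$$-\frac1{2\beta}\le F(v)-\max_a\langle u_a,v\rangle\le\frac1\beta.$$

With respect to $\langle\cdot,\cdot\rangle$, the Hessian of $F$ is $\beta\Sigma(\beta I+\Sigma)^{-1}$, where $\Sigma$ is the Hessian of $\Psi$ at the minimizing $w$. If $\pi_a$ are the softmax weights at $w$, it follows that
$$0\le\nabla^2F[z,z]\le\min\Big\{\beta\|z\|^2,\ \beta n\sum_a\pi_a\langle u_a,z\rangle^2\Big\}. \tag{6}$$

Write $D_{ij}=\sum_k\lambda_kf_k(i)f_k(j)$ with $f_k$ orthonormal for $\langle\cdot,\cdot\rangle$. Then (5) equals $\frac12\sum_k\lambda_k\,\mathbb E\nabla^2F[f_kL,f_kL]$, where products of vectors are entrywise.

For $k\le n$, use the first bound in (6) and $\mathbb E\|f_kL\|^2\le e^{B^2}$. For $k>n$, use the second bound, together with $|\lambda_k|\le s_n/n$ and
$$\sum_k\langle u_a,f_kL\rangle^2=\|u_aL\|^2\le\|L\|^2.$$
The derivative is therefore at most $\beta e^{B^2}s_n$ in absolute value. Thus $\Delta_n\le\beta e^{B^2}s_n+3/(2\beta)$, and optimizing $\beta$ proves the upper bound. ∎

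#### A.1.2 Lower bound

For an $M\times M$ matrix $A$, let $[A]_*$, $[A]_F$ and $[A]_{(n)}$ be the nuclear, Frobenius and Ky Fan norms of $A/M$. Recall that $[A]_*$ is the minimum of $\|(|a_i|)_i\|\,\|(|b_j|)_j\|$ over factorizations $A_{ij}=a_i\cdot b_j$ in a Hilbert space. Let $[A]_S$ be the minimum of $\max_i|a_i|\max_j|b_j|$ over the same factorizations. This is the Schur multiplier norm. It dominates $[A]_*$ and every $|A_{ij}|$, and $[D]_S\le2B^2$.

Tensoring factorizations shows that the entrywise product satisfies
$$[A\circ A']_S\le[A]_S[A']_S,\qquad[A\circ A']_*\le[A]_S[A']_*. \tag{7}$$
Below, exponentials, logarithms and reciprocals of matrices are also entrywise.

We work with
$$C_t(i,j)=\mathbb E\big[L_iL_j/\bar L\big],\qquad H=C_1-C_0.$$
The matrix $C_t$ is a Gram matrix with bounded diagonal, so $[C_t]_S\lesssim1$. The plan is to measure $H$ by tasks and then recover $D$ from $H$.

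Let $p_i=L_i/(M\bar L)$ be the posterior. Put $d_i=\sum_kp_kD_{ik}$ and $d=\sum_kp_kd_k$. Applying (5) to $v_iv_j/\bar v$ gives
$$\frac d{dt}C_t(i,j)=\mathbb E\Big[\frac{L_iL_j}{\bar L}\,(D_{ij}-d_i-d_j+d)\Big]. \tag{8}$$

**Step 1: binary tasks.** This step is a quantitative form of the concavity of mutual information in Gaussian channels [16]. The matrix $\tilde D_{ij}=D_{ij}-d_i-d_j+d$ is doubly centered under $p$. Therefore
$$\sum_{i,j}p_ip_jD_{ij}\tilde D_{ij}=\sum_{i,j}p_ip_j\tilde D_{ij}^2=\frac14\sum_{i,j,k,l}p_ip_jp_kp_l\,(D_{ij}-D_{il}-D_{kj}+D_{kl})^2.$$
By Jensen's inequality and $\mathbb E\log\bar L\le0$,
$$\mathbb E\big[L_iL_jL_kL_l/\bar L^3\big]\ge e^{-2B^2}.$$
The matrix $D$ is doubly centered under the uniform distribution, so the uniform average of the squared four-term differences is $4[D]_F^2$. Multiplying (8) by $D_{ij}$, averaging and integrating, we obtain
$$M^{-2}\sum_{i,j}D_{ij}H_{ij}\ge e^{-2B^2}[D]_F^2. \tag{9}$$

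For $f\in[-1,1]^M$, apply the identity $\int_{-1}^1|m-\tau|\,d\tau=1+m^2$ to $m=\langle f,L\rangle/\bar L$. This gives
$$1+M^{-2}f^\top C_tf=\int_{-1}^1\mathbb E|\langle f-\tau,L\rangle|\,d\tau.$$
The binary task $u_\pm=\frac12\pm\frac14(f-\tau)$ has value $\frac12+\frac14\mathbb E|\langle f-\tau,L\rangle|$. Hence $M^{-2}|f^\top Hf|\le8\Delta_1$. By polarization, $M^{-2}|f^\top Hf'|\le16\Delta_1$ for all sign vectors $f,f'$.

Grothendieck's inequality [17], whose constant is below $2$, states that
$$\sum_{i,j}D_{ij}H_{ij}\le2[D]_S\max_{f,f'\in\{\pm1\}^M}f^\top Hf'.$$
Together with (9), this proves (3).

**Step 2: tasks with $n$ bits.** Put $\delta=\Delta_n\ge\Delta_1$. We must show that $s_n\lesssim\delta^{1/5}$. By (3) and $s_n\le2B^2$, we may assume that $\delta$ is positive and small. Let $m=\lfloor n/\log_2(1/\delta)\rfloor$. If $m=0$, then (3) gives $s_n\le\sqrt n\,[D]_F\lesssim\delta^{1/5}$. So assume $m\ge1$.

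Let $\Pi$ be an orthogonal projection of rank at most $m$, and set $b=\delta^{-1/60}$. Take a $\sqrt\delta$-net, containing $0$, of the ball $\{z\in\operatorname{ran}\Pi:\|z\|\le b\}$. It can be chosen with at most $(3b/\sqrt\delta)^m\le\delta^{-m}\le2^n$ points.

Use these points as answers, with payoffs $u_z=2z^c-\|z\|^2$. Here $z^c$ is $z$ clipped entrywise to $[-\delta^{-1/2},\delta^{-1/2}]$. The payoffs have absolute value at most $3\delta^{-1/2}$. Shifting and rescaling them into $[0,1]$ gives
$$|V_X(u)-V_Y(u)|\le6\sqrt\delta. \tag{10}$$

For $z\in\operatorname{ran}\Pi$,
$$\langle2z-\|z\|^2,L\rangle=\|\Pi L\|^2/\bar L-\bar L\,\|z-\Pi L/\bar L\|^2.$$
The maximum over the net thus falls short of $\|\Pi L\|^2/\bar L$ by at most
$$\delta\bar L+(\|L\|^2/\bar L)\,\mathbf 1\{\|L\|>b\bar L\}.$$
The effect of clipping is bounded, uniformly over the net, by
$$|\langle z-z^c,L\rangle|\le b\|z-z^c\|_1+\|z\|\,\|(L-b)_+\|\le b^3\sqrt\delta+b\|(L-b)_+\|.$$
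By the moment bounds on $L$, the two tail terms have expectation $\lesssim b^{-60}=\delta$. So the value of the task is within $O_B(\delta^{9/20})$ of $\mathbb E[\|\Pi L\|^2/\bar L]=\operatorname{Tr}(\Pi C_t)/M$, for $t=0$ and $t=1$.

With (10), this gives $|\operatorname{Tr}(\Pi H)|/M\lesssim\delta^{9/20}$. Treating positive and negative eigenvalues separately, we get $[H]_{(m)}\lesssim\delta^{9/20}$. Therefore
$$[H]_{(n)}\le\frac nm[H]_{(m)}\lesssim\theta,\qquad\theta:=\delta^{2/5}.$$
Split off the $n$ eigenvalues of largest absolute value. Since $[H]_*\lesssim1$, we obtain
$$H=H_1+H_2,\qquad[H_1]_*\lesssim\theta,\qquad[H_2]_F^2\lesssim\theta/n. \tag{11}$$

To pass from $H$ to $D$ we need to divide by $C_0$.

**Lemma 2.** $[1/C_0]_S\lesssim1$.

*Proof.* Write $x_i=x_i'+x_i''$, where $x_i'$ is the projection onto the top $k$ principal axes. Both parts are centered. The Gram matrix $\kappa$ of the $x_i''$ satisfies $[\kappa]_F^2\le B^4/k$ and $[\kappa]_S\le B^2$.

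Let $L'$ be the likelihood vector of the $x_i'$. It is a conditional expectation of $L=L^X$, so
$$\mathbb E(\bar L-\bar L')^2=M^{-2}\sum_{i,j}\big(e^{x_i\cdot x_j}-e^{x_i'\cdot x_j'}\big)\lesssim k^{-1/2}.$$
Both averages are at least $e^{-B^2/2}$. Hence $\xi=1/\bar L-1/\bar L'$ has $L^2$ norm $\lesssim k^{-1/4}$. The matrix $\mathbb E[L_iL_j\xi]$ therefore has Schur norm at most $\max_i\mathbb E[L_i^2|\xi|]\lesssim k^{-1/4}$. By independence,
$$\mathbb E[L_iL_j/\bar L']=e^{\kappa_{ij}}\,\mathbb E[L_i'L_j'/\bar L'].$$

Round each $x_i'$ to a $1/k$-net of the ball of radius $B$ in the principal subspace, using at most $(1+2Bk)^k$ points. The likelihood ratios $\hat L_i$ of the rounded points are within $O_B(1/k)$ of $L_i'$ in $L^2$. Consequently
$$e^{-\kappa}\circ C_0=\hat C+E,\qquad\hat C_{ij}=\mathbb E[\hat L_i\hat L_j/\bar L'],\qquad[E]_S\lesssim k^{-1/4}.$$
Jensen's inequality gives $\hat C_{ij}\ge e^{-B^2}$. Choose $k=k(B)$ so that $[E]_S\le e^{-B^2}/2$.

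The matrix $\hat C$ is constant on each of at most $(1+2Bk)^{2k}$ rectangular blocks. On each block, the geometric series and (7) bound the Schur norm of $1/(\hat C+E)$ by $2e^{B^2}$. Sum over the blocks and multiply by $e^{-\kappa}$. ∎

**Step 3: recovering $D$.** Equation (8) reads $\dot C_t=D\circ C_t-Z_t$, where
$$Z_t(i,j)=\mathbb E\big[L_iL_j(d_i+d_j-d)/\bar L\big].$$
Let $w_i$ be the root mean square of row $i$ of $D$, so that $\|w\|=[D]_F$. Then $|d_i|\le w_i\|L\|/\bar L$ and $|d|\le[D]_F\|L\|^2/\bar L^2$. The matrix inside the expectation is a sum of three rank-one matrices. Hence
$$[Z_t]_*\lesssim\mathbb E\big[\|wL\|\,\|L\|^2+[D]_F\|L\|^4\big]\lesssim[D]_F\lesssim\theta,$$
where the last step uses (3).

Solving the differential equation entry by entry gives
$$(e^D-1)\circ C_0=H+\int_0^1e^{(1-t)D}\circ Z_t\,dt.$$
By (7), (11) and Lemma 2,
$$e^D-1=G_1+G_2,\qquad[G_1]_*\lesssim\theta,\qquad[G_2]_F^2\lesssim\theta/n.$$

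Factor $G_1(i,j)=a_i\cdot b_j$ so that the average of $|a_i|^2+|b_i|^2$ is $\lesssim\theta$. Let $I=\{i:|a_i|^2+|b_i|^2\le1/2\}$. Its complement contains a fraction $\lesssim\theta$ of the stimuli. We split $D$ into three parts.

- The part outside $I\times I$ has $[\cdot]_*$ norm $\lesssim\sqrt\theta$, because $[D]_S\le2B^2$.
- On $I\times I$, the matrix $G_1$ has Schur norm at most $1/2$. By the power series and (7), $D_1=\log(1+G_1)$, restricted to $I\times I$, has $[D_1]_*\lesssim\theta$.
- On $I\times I$, we have $|D-D_1|\lesssim|G_2|$ entrywise, since $e^D\ge e^{-2B^2}$ and $1+G_1\ge1/2$.

Using $[\cdot]_{(n)}\le[\cdot]_*$ for the first two parts and $[\cdot]_{(n)}\le\sqrt n\,[\cdot]_F$ for the third, we conclude that $s_n\lesssim\sqrt\theta=\delta^{1/5}$. This completes the proof of Theorem 1. ∎

### A.2 Bounds on the Procrustes distance in terms of the performance gap

In this subsection, $\lesssim$ hides universal constants. We use
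$$\mathrm{TV}\big(\mathcal N(x,I),\mathcal N(y,I)\big)=2\Phi(|x-y|/2)-1\le|x-y|/\sqrt{2\pi}. \tag{12}$$

#### A.2.1 Lower bound

After padding and rotating $Y$, apply the same decoder to both systems. By (12), the expected payoffs at stimulus $i$ differ by at most $\max_au_a(i)\,|x_i-Ry_i|/\sqrt{2\pi}$. Hölder's inequality gives $\sqrt{2\pi}\,\Gamma_p\le\mathcal P_p$. ∎

#### A.2.2 Upper bound

We first turn a simulator into a linear contraction, that is, a matrix of operator norm at most one. We then turn a pair of contractions into a rotation.

**Lemma 3.** *Suppose $\ell=\log(1/\varepsilon)\ge\max(1,B^2)$, and put $W=e^{B\sqrt{2\ell}}$. Let $\delta_i\ge\varepsilon$ satisfy $\bar\delta\le5\varepsilon$. Suppose there are kernels with $\mathrm{TV}(TP_i,Q_i)\le\delta_i$ and $\mathrm{TV}(SQ_i,P_i)\le\delta_i$ for all $i$. Then there is a contraction $A$ such that*
$$|y_i-Ax_i|\lesssim\ell^{5/2}W\delta_i\qquad\text{for all }i.$$

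*Proof.* **Step 1: norms.** Kernels contract total variation, so
$$|\mathrm{TV}(P_i,P_j)-\mathrm{TV}(Q_i,Q_j)|\le\delta_i+\delta_j.$$
All pairwise distances are at most $2B$. By (12), the squared distances $|x_i-x_j|^2$ and $|y_i-y_j|^2$ differ by $\lesssim Be^{B^2/2}(\delta_i+\delta_j)$. Centering gives
$$|x_i|^2=\frac1M\sum_j|x_i-x_j|^2-\frac1{2M^2}\sum_{j,k}|x_j-x_k|^2.$$
Hence $\tau_i=(|x_i|^2-|y_i|^2)/2$ satisfies
$$|\tau_i|\lesssim\sqrt\ell\,W\delta_i. \tag{13}$$

**Step 2: regularizing the simulator.** Let $\Omega$ be the positive set in a Hahn decomposition of $T\gamma-\varepsilon^{-3}\gamma$. Then $\gamma(\Omega)\le\varepsilon^3$. By Cauchy–Schwarz, $Q_i(\Omega)\le e^{B^2/2}\varepsilon^{3/2}\le\varepsilon$, so $TP_i(\Omega)\le2\delta_i$.

Modify $T$ by replacing every output in $\Omega$ with a fresh draw from $\gamma$. The new kernel satisfies
$$\mathrm{TV}(TP_i,Q_i)\le3\delta_i,\qquad\nu:=T\gamma\le2\varepsilon^{-3}\gamma.$$

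**Step 3: applying the simulator to pure noise.** Draw $g\sim\gamma$ and $r\sim T(\cdot\mid g)$, so that $r\sim\nu$. Define
$$m=\mathbb E[g\mid r],\qquad L_i'=\mathbb E[L_i^X\mid r],\qquad h_0=\log\frac{d\nu}{d\gamma}(r),\qquad h_i=\log\frac{d(TP_i)}{dQ_i}(r).$$
Since $L_i'$ is the density of $TP_i$ with respect to $\nu$,
$$h_i=\log L_i'+h_0-y_i\cdot r+|y_i|^2/2. \tag{14}$$
Conditional Jensen gives $\log L_i'\ge x_i\cdot m-|x_i|^2/2$. We obtain the key inequality
$$y_i\cdot r-x_i\cdot m\ \ge\ h_0-h_i-\tau_i. \tag{15}$$

**Step 4: the right side of (15) is small.** For any random variable $Z$,
$$\mathbb Ee^{|Z|/3}\lesssim\varepsilon^{-4}\quad\Longrightarrow\quad\mathbb E|Z|\lesssim\ell\,\mathbb E\min(|Z|,1)+\varepsilon. \tag{16}$$
Indeed, $|Z|\le15\ell\min(|Z|,1)+3e^{|Z|/3-5\ell}$.

The hypothesis of (16) holds for $h_i$, $i\ge1$. This follows from (14), convexity, $e^{B^2}\le1/\varepsilon$, and the bounds
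$$\mathbb Ee^{|h_0|}\le2\varepsilon^{-3}+1,\qquad\mathbb Ee^{|\log L_i'|}\le1+e^{B^2},\qquad\mathbb Ee^{|y_i\cdot r|}\le4\varepsilon^{-3}e^{B^2/2}.$$
The middle bound uses $\mathbb E[1/L_i']\le\mathbb E[1/L_i^X]$.

Since $\min(|t|,1)\le2|1-e^{-t}|$,
$$\mathbb E\big[L_i^X\min(|h_i|,1)\big]\le2\int|1-e^{-h_i}|\,d(TP_i)\le12\delta_i.$$
Also,
$$\mathbb P(L_i^X<1/W)\le\exp\big(-(\sqrt{2\ell}-B/2)^2/2\big)\le\varepsilon W.$$
Thus $\mathbb E\min(|h_i|,1)\le13W\delta_i$, and (16) gives
$$\mathbb E|h_i|\lesssim\ell W\delta_i. \tag{17}$$

Now average (15) over $i$. The left side vanishes by centering, so $h_0\le M^{-1}\sum_{i\ge1}(h_i+\tau_i)$. By (13) and (17), $\mathbb E(h_0)_+\lesssim\ell W\varepsilon$. We have $\mathbb Eh_0\ge0$, since it is a relative entropy, and $\mathrm{TV}(\nu,\gamma)=\mathbb E(1-e^{-h_0})_+$. Therefore
$$\mathbb E|h_0|+\mathrm{TV}(\nu,\gamma)\le3\,\mathbb E(h_0)_+\lesssim\ell W\varepsilon. \tag{18}$$

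**Step 5: extracting the contraction.** Couple $r$ with $r^*\sim\gamma$ so that $\mathbb P(r^*\ne r)=\mathrm{TV}(\nu,\gamma)$. By (16) and (18),
$$\mathbb E|y_i\cdot(r^*-r)|\lesssim\ell^2W\varepsilon.$$
The variable $e_i=y_i\cdot r^*-x_i\cdot m$ has mean zero. So the one-sided inequality (15) controls its absolute value:
$$\mathbb E|e_i|=2\,\mathbb E(e_i)_-\lesssim\ell^2W\delta_i.$$

Set $A=\mathbb E[r^*m^\top]$. Since $\mathbb E[r^*r^{*\top}]=I$ and $\mathbb E[mm^\top]\preceq I$, the matrix $A$ is a contraction and $\mathbb Ee_i^2\le4B^2$. Moreover, $y_i-Ax_i=\mathbb E[e_ir^*]$. For a unit vector $v$, the variable $G=v\cdot r^*$ is standard normal, and
$$|\mathbb E[e_iG]|\le4\sqrt\ell\;\mathbb E|e_i|+2B\big(\mathbb E[G^2\mathbf 1\{|G|>4\sqrt\ell\}]\big)^{1/2}\lesssim\ell^{5/2}W\delta_i+B\varepsilon^2.$$
Taking the supremum over $v$ proves the lemma. ∎

**Lemma 4.** *For any contractions $A,A'$ there is $R\in O(N)$ such that*
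$$|x_i-Ry_i|^2\le|y_i-Ax_i|^2+|x_i-A'y_i|^2\qquad\text{for all }i.$$

*Proof.* The left side equals $|x_i|^2+|y_i|^2-2x_i^\top Jy_i$, where $J$ is the $N_X\times N_Y$ corner of $R$. Every contraction $J$ is such a corner, by the standard orthogonal dilation.

The expression is affine in $J$. By the minimax theorem, it suffices to find a suitable $J$ for each weighted average of the inequalities. After absorbing the square roots of the weights into the rows, we must prove, for arbitrary and not necessarily centered matrices, that
$$\min_R\|X-YR\|_F^2\le\|Y-XA^\top\|_F^2+\|X-YA'^\top\|_F^2. \tag{19}$$

Append the columns $\eta I_M$ to both matrices, and extend $A,A'$ by the identity. The right side is unchanged, and the left side is continuous in $\eta$. So we may assume that $XX^\top$ and $YY^\top$ are invertible.

Let $\Theta\succ0$ solve $\Theta XX^\top\Theta=YY^\top$. This is the optimal transport map between the corresponding Gaussians [18]. The matrices $\Theta X$ and $Y$ have the same Gram matrix. After padding, and absorbing a rotation into $A$ and $A'$, we may assume $Y=\Theta X$.

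Let $U=(\Theta-I)_+X$, using the spectral positive part. Then $U^\top X\succeq0$, so $\operatorname{Tr}(U^\top XA^\top)\le\operatorname{Tr}(U^\top X)$. Hence
$$\operatorname{Tr}\big(U^\top(Y-XA^\top)\big)\ge\operatorname{Tr}\big(U^\top(\Theta-I)X\big)=\|U\|_F^2,$$
and so $\|(\Theta-I)_+X\|_F\le\|Y-XA^\top\|_F$. Exchanging $X$ and $Y$ gives
$$\|(I-\Theta)_+X\|_F=\|(\Theta^{-1}-I)_+Y\|_F\le\|X-YA'^\top\|_F.$$
The squares of the two left sides add up to $\|Y-X\|_F^2$, which proves (19). ∎

*Proof of (4).* Put $\ell=\log(1/\varepsilon)\ge1$. If $B^2>\ell$, then $\varepsilon e^{B\sqrt{2\ell}}\ge e^{0.4B}\ge B$, and (4) follows from $\mathcal P_p\le2B$.

Otherwise, take $T,S$ from Lemma 1 with tolerance $2\varepsilon$, and set
$$\delta_i=\varepsilon+\mathrm{TV}(TP_i,Q_i)+\mathrm{TV}(SQ_i,P_i).$$
Then $\bar\delta\le\|\delta\|_p\le5\varepsilon$. Apply Lemma 3 in both directions, and then Lemma 4. We obtain a single $R$ with $|x_i-Ry_i|\lesssim\ell^{5/2}W\delta_i$ for every $i$. Taking $L^p$ norms completes the proof of Theorem 2. ∎

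### A.3 Sharpness of the rate

We prove Proposition 1. The lower bound on the infimum follows from (4), so it remains to construct examples. The idea is to hide a difference in shape in the stimulus that is least likely on each trial.

Let $\lambda=\log(1/\eta)$, and let $M$ be an even integer within $2$ of $\eta^{-1}e^{-\lambda^{2/3}}$. Then $\log M\sim\lambda$ and $\zeta:=M\eta\sim e^{-\lambda^{2/3}}$. Choose $f\in\{\pm1\}^M$ with $\bar f=0$, and let $\Pi$ be the projection onto $f^\perp$. With $\mathbf e_i$ the standard basis vectors, set
$$x_i=B\,\Pi\mathbf e_i,\qquad y_i=(x_i,\eta f_i).$$

After centering, the squared row norms are at most $B^2(1-2/M)+\eta^2\le B^2$ for small $\eta$. Clearly $\mathcal P_\infty\le\eta$. For every $R$, the vector $M^{-1}\sum_if_i(x_i-Ry_i)$ has norm $\eta$. Hence $\mathcal P_p=\eta$ for all $p$.

Values of tasks are invariant under translation, so we compute them with the uncentered rows. Let $Z=\Pi g$, and let $t\sim\mathcal N(0,1)$ be independent of $Z$. The two likelihood vectors are
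$$L_i(Z)=e^{BZ_i-|x_i|^2/2},\qquad L_i^Y=L_i(Z)\,e^{\eta tf_i-\eta^2/2}.$$

**The coupling.** Let $j=\arg\min_iZ_i$, and propose
$$Z'=Z-(\zeta/B)\,tf_j\,\Pi\mathbf e_j,\qquad\text{so that}\qquad BZ_i'=BZ_i+\eta tf_i-\zeta tf_j\mathbf 1\{i=j\}.$$
Let $\varphi$ be the density of $Z$ on $f^\perp$, and let $A_j\subset f^\perp$ be the cone where coordinate $j$ is smallest. If $Z'\in A_j$, set $Z^*=Z'$ with probability $\min(1,\varphi(Z')/\varphi(Z))$. In all other cases, reject and set $Z^*=Z$. Within each cone this is a Metropolis step with a symmetric proposal, so $Z^*$ has the law of $Z$.

Given $t$, put $c=\zeta|t|/B$. The acceptance probability is
$$\sum_j\int\min\big\{(\varphi\mathbf 1_{A_j})(z),\ (\varphi\mathbf 1_{A_j})(z\pm c\Pi\mathbf e_j)\big\}\,dz.$$
A translation shows that the signs do not matter, so take them all negative. Since $A_j-c\Pi\mathbf e_j\subset A_j$, the sum is at least $\mathbb E\min(1,e^{c\min_iZ_i-c^2/2})$. Therefore
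$$\mathbb P(\text{reject})=O_B\big(\zeta\sqrt{\log M}\big).$$

**The error.** On acceptance, $L_i(Z^*)=e^{\eta^2/2}L_i^Y$ for $i\ne j$, and
$$|L_j(Z^*)-e^{\eta^2/2}L_j^Y|\le\zeta|t|e^{2|t|}e^{B\min_iZ_i}.$$
On rejection, we use Cauchy–Schwarz and $\mathbb E(L_i(Z)-L_i^Y)^2=O_B(\eta^2)$.

The construction is invariant under permutations sending $f$ to $\pm f$, with $t$ sent to $\pm t$. These act transitively, so $\mathbb E|L_i(Z^*)-L_i^Y|$ does not depend on $i$. Summing the errors and dividing by $M$ gives
$$\mathbb E|L_i(Z^*)-L_i^Y|=O_B(\eta)\,\Big(\eta+\mathbb Ee^{B\min_kZ_k}+\zeta^{1/2}(\log M)^{1/4}\Big). \tag{20}$$

The function $\min_kZ_k$ is $1$-Lipschitz in $g$. Its mean is $-(1+o(1))\sqrt{2\log M}$, because $\max_k|Z_k-g_k|=|f^\top g|/M$. Gaussian concentration gives
$$\mathbb Ee^{B\min_kZ_k}\le\exp\big(B\,\mathbb E\min_kZ_k+B^2/2\big)=e^{-(B+o(1))\sqrt{2\lambda}}.$$
The other two terms in (20) are smaller than this bound. Finally, $\|\max_au_a\|_1\le1$ for every task in Family 2. By (1), the right side of (20) therefore bounds $\Gamma_p$. ∎

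### A.4 Unbounded signal-to-noise ratio

We prove Proposition 2. Restricting to a patch cannot increase $\Gamma_\infty$, because a task on the patch can be rescaled and extended by zero. A patch of radius $\rho$ has diameter at most $2\rho$ in one representation. By Lemma 1 and (12), it has diameter at most $2\rho+1$ in the other once $\Gamma_\infty$ is small enough, depending only on $\rho$. Theorem 2 with $B=2\rho+1$ gives the first assertion.

For the converse, fix a large $\rho$ and put $\alpha=\rho^{-3/2}$. From $r\sim P_i$ and independent noise $g'\sim\gamma$, form
$$r_1=r+\sqrt{\tfrac{1-\alpha}{\alpha}}\,g',\qquad r_2=r-\sqrt{\tfrac{\alpha}{1-\alpha}}\,g'.$$
These are independent, with mean $x_i$ and covariances $I/\alpha$ and $I/(1-\alpha)$.

Fix a maximal $1$-separated set of rows, and let $x_c$ be its nearest point to $r_1$. Some point of this set lies within distance $1$ of $x_i$. Comparing with that point shows that a point at distance $s>1$ from $x_i$ is selected with probability at most $e^{-\alpha(s-1)^2/8}$. The growth assumption and a union bound give
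$$\mathbb P(|x_c-x_i|>\rho)\le\omega(\rho),$$
where $\omega$ depends only on $C_0$ and $d$, and $\omega(\rho)\to0$ as $\rho\to\infty$.

Given $r_1$, the vector $x_c+\sqrt{1-\alpha}\,(r_2-x_c)$ is Gaussian with covariance $I$. When $|x_c-x_i|\le\rho$, its mean is within $\alpha\rho=\rho^{-1/2}$ of $x_i$. Pad it with independent noise, apply the rigid motion that aligns the patch at $c$ with $Y$, and discard the extra coordinates. By (12), this simulates every $Q_i$ to within
$$\omega(\rho)+\rho^{-1/2}+\mathcal P_\rho^{\rm loc}.$$
The same construction works from $Y$ to $X$, so this quantity bounds $\Gamma_\infty$. Take the limit along the sequence, and then let $\rho\to\infty$. ∎
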